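\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{\LARGE\bf A Martingale-Free Proof of the Robustness of the\\
Normalized Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turan, Uribe, Wai, and Alizadeh showed that, under an acute angle condition,
the normalized subgradient method tolerates subgradients that are replaced at
random by arbitrary vectors. The squared distance to the set of minimizers has
expectation $\mathcal{O}(\log T/T)$ and tends to zero almost surely. Their
proof rests on the Robbins--Siegmund theorem. We prove the full result, with
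the same threshold, step size, and constant, by summing one inequality in two
ways. No martingale or conditional expectation is needed, because the upward
increments of the squared distance are summable. The argument also gives the
same rate for the largest error after time $T$.
\end{abstract}

\section{INTRODUCTION}
One faulty gradient can undo all the progress of a first-order method.
Normalizing the feedback is an inexpensive defense, since it lets an adversary
choose the direction of a step but not its length. Turan, Uribe, Wai, and
Alizadeh \cite{turan} analyzed this defense when each subgradient is corrupted
with probability $p$. For $p$ below an explicit threshold, their main theorem
gives both a mean-square rate and almost sure convergence for the normalized
subgradient method (NSM).

The rate follows from a standard calculation. The substantial input to their
proof is the Robbins--Siegmund theorem \cite{rs}, an extension of the
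supermartingale convergence theorem, which supplies the almost sure statement.

This paper removes that input. Martingale theory is useful when upward and
downward fluctuations have to cancel, and here they do not have to. A step
taken at time $t$ and at distance $r_t$ from the minimizers raises $r_t^2$ by
at most $\mathcal{O}(r_t/t+1/t^2)$. The mean-square rate makes these amounts
summable, so it is enough to add them up.

\noindent\textbf{Related Work:} Three lines of work bear on our argument.
\begin{enumerate}
\item \emph{Normalized subgradient methods:} NSM and its analysis through the
distance to the minimizers are classical \cite{shor}. The corruption model,
Theorem~\ref{thm:main}, and the one-step inequality \eqref{eq:step} are due to
\cite{turan}; we rederive the inequality. The sequel \cite{range} treats
distributed optimization with Markovian corruption and proves convergence to a
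neighborhood of the solution. Our derivation of the rate is that of
\cite{turan}, arranged as the familiar telescoping sum found in
\cite[Sec.~3.1]{lsb}.

\item \emph{Almost sure convergence:} Supermartingales remain the usual tool
for stochastic gradient methods \cite{liu,combettes}. Two known alternatives
could be adapted to the present problem. One applies a lemma on slowly varying
sequences \cite{alber} to each sample path, as in \cite{mairal,orabona}. The
other proves convergence along a sparse subsequence and then controls the
gaps, as in proofs of strong laws \cite{lyons}. Our proof needs neither a
sequence lemma nor a subsequence.

\item \emph{Barb\u{a}lat-type arguments:} Controlling a function by
integrating the derivative of one of its powers is a known device in the
literature on Barb\u{a}lat's lemma \cite{tao,farkas}. The last step of our
proof is a discrete form of that device, taken in expectation.
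\end{enumerate}
We know of no published proof of Theorem~\ref{thm:main} other than the one in
\cite{turan}. Our contribution is the observation that this elementary device
replaces its entire martingale part.

\noindent\textbf{Paper Organization:} Section~\ref{sec:setup} recalls the
model and illustrates the idea in one dimension. Section~\ref{sec:analysis}
contains the theorem, its proof, and two corollaries.
Section~\ref{sec:conclusions} concludes.

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm,
$\Pi_\X$ for the Euclidean projection onto $\X$, and \emph{a.s.} for almost
surely.

\section{PROBLEM SETUP}\label{sec:setup}
The setting is that of \cite{turan}. A function
$f:\mathbb{R}^d\to\mathbb{R}$ is to be minimized over a compact convex set
$\X$ of diameter $R$. For $x\in\X$, let $x^\star(x)$ be a minimizer of $f$
over $\X$ nearest to $x$. Let $g(x)$ denote a subgradient of $f$ at $x$, or
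the gradient when $f$ is differentiable.

At iteration $t$ the method receives
\begin{equation}\label{eq:feedback}
h_t=\begin{cases} g(x_t) & \text{if } Y_t=0,\\
                  b_t    & \text{if } Y_t=1,\end{cases}
\end{equation}
where $Y_t$ is a Bernoulli$(p)$ variable independent of the current iterate
$x_t$. The random vector $b_t$ is unrestricted and may be chosen by a fully
informed adversary. Algorithm~\ref{alg:nsm} gives the update.

\begin{algorithm}[t]
\caption{Normalized Subgradient Method (NSM)}\label{alg:nsm}
\begin{algorithmic}
\Require $x_1\in\X$ and step sizes $\gamma_t$
\For{$t=1,2,\dots$}
  \State Observe $h_t$ as in \eqref{eq:feedback}.
  \State $u_t=h_t/\|h_t\|$ if $h_t\neq0$, and $u_t=0$ otherwise.
  \State $x_{t+1}=\Pi_\X(x_t-\gamma_tu_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{A toy example:} Take $f(x)=|x|$ and $\X=[-1,1]$, with
$\gamma_t=\gamma/t$ and $b_t=-g(x_t)$. When $x_t\ne0$ and the projection is
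inactive, a corrupted step gives
\[
x_{t+1}^2-x_t^2=2\gamma_t|x_t|+\gamma_t^2 .
\]
If $|x_t|$ is bounded by a constant, the right side is bounded only by the
terms of a divergent series. If the factor $|x_t|$ is kept, any polynomial
decay of $\E|x_t|$ makes the series converge in expectation. The total harm
that the adversary can do after a late time is then small.

In higher dimensions, the following condition ensures that an uncorrupted step
points toward the minimizers.

\begin{definition}\label{def:acute}
The function $f$ satisfies the \textbf{acute angle} condition with angle
$\phi\in[0,\pi/2)$ if, for every $x\in\X$ and every choice of $g(x)$,
\begin{equation}\label{eq:acute}
\langle g(x),x-x^\star(x)\rangle\ge\cos\phi\,\|g(x)\|\,\|x-x^\star(x)\|.
\end{equation}
\end{definition}

\section{ROBUSTNESS ANALYSIS}\label{sec:analysis}
Throughout this section, $r_t=\|x_t-x^\star(x_t)\|$, so that $0\le r_t\le R$.
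The following is Theorem~2 of \cite{turan}.

\begin{theorem}\label{thm:main}
Let $f$ be convex and satisfy the acute angle condition with angle $\phi$.
Assume $p\le q<\frac{\cos\phi}{1+\cos\phi}$, and run Algorithm~\ref{alg:nsm}
with
\[
\gamma_t=\frac{\gamma}{t},\qquad \gamma=\frac{R}{2((1-q)\cos\phi-q)} .
\]
Then
\begin{equation}\label{eq:rate}
\E[r_{T+1}^2]\le\frac{\gamma^2(1+\log T)}{T}\quad\text{for all }T\ge1,
\end{equation}
and
\begin{equation}\label{eq:as}
\lim_{t\to\infty}r_t^2=0\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Put $\xi_t=(1-Y_t)\cos\phi-Y_t$. Its mean $m=(1-p)\cos\phi-p$ is positive, and
$2\gamma m\ge R$ because $p\le q$.

\emph{One step.} We have $\langle u_t,x_t-x^\star(x_t)\rangle\ge\xi_tr_t$. If
$Y_t=1$, this is the Cauchy--Schwarz inequality. If $Y_t=0$, it is
\eqref{eq:acute}, unless $g(x_t)=0$, in which case $x_t$ is a minimizer and
both sides vanish. Since $\Pi_\X$ does not increase the distance to the
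minimizer $x^\star(x_t)\in\X$,
\begin{equation}\label{eq:step}
\begin{split}
r_{t+1}^2&\le\|x_t-\gamma_tu_t-x^\star(x_t)\|^2\\
         &\le r_t^2-2\gamma_t\xi_tr_t+\gamma_t^2 .
\end{split}
\end{equation}

\emph{Summing up to $T$.} By independence,
$2\gamma\E[\xi_tr_t]=2\gamma m\E[r_t]\ge R\,\E[r_t]\ge\E[r_t^2]$. Multiplying
\eqref{eq:step} by $t$ and taking expectations therefore gives
\[
t\,\E[r_{t+1}^2]-(t-1)\,\E[r_t^2]\le\gamma^2/t .
\]
The sum over $t=1,\dots,T$ yields \eqref{eq:rate}.

\emph{Summing beyond $T$.} Since $-\xi_t\le Y_t$, summing \eqref{eq:step}
gives, on every sample path,
\begin{equation}\label{eq:tail}
\sup_{t>T}r_t^2\le r_{T+1}^2+\sum_{t>T}\bigl(2\gamma_tY_tr_t+\gamma_t^2\bigr).
\end{equation}
By \eqref{eq:rate},
$\E[Y_tr_t]\le(\E[r_t^2])^{1/2}=\mathcal{O}(t^{-1/3})$. The terms of the
series are thus nonnegative with mean $\mathcal{O}(t^{-4/3})$, and the mean of
the right side of \eqref{eq:tail} tends to $0$ as $T\to\infty$. The left side
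is at least $\limsup_t r_t^2$ for every $T$. Hence $\E[\limsup_t r_t^2]=0$,
which is \eqref{eq:as}.
\end{proof}

The last step takes the place of three stages of the proof in \cite{turan}:
deriving a conditional version of the recursion, invoking the
Robbins--Siegmund theorem to obtain a limit, and identifying that limit. It
uses only the inequality $(\E Z)^2\le\E[Z^2]$ and termwise integration of a
nonnegative series. No filtration appears, so nothing has to be assumed about
how $Y_t$ depends on the past beyond its independence from $x_t$.

Inequality \eqref{eq:tail} also gives a quantitative form of \eqref{eq:as}:
the rate in \eqref{eq:rate} holds, up to a constant, with a supremum over all
later iterates inside the expectation.

\begin{corollary}\label{cor:sup}
Under the hypotheses of Theorem~\ref{thm:main}, with $m=(1-p)\cos\phi-p$,
every $T\ge1$ satisfies
\begin{equation}\label{eq:sup}
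\E\Bigl[\sup_{t>T}r_t^2\Bigr]\le
\Bigl(1+\frac pm\Bigr)\frac{\gamma^2(2+\log T)}{T}.
\end{equation}
\end{corollary}

\begin{proof}
Let $S=\sum_{t>T}2\gamma_t\E[r_t]$ and
$B=\E[r_{T+1}^2]+\sum_{t>T}\gamma_t^2$. Taking expectations in
\eqref{eq:step} and summing over $t>T$ gives $mS\le B$. By \eqref{eq:tail} and
independence, the left side of \eqref{eq:sup} is at most
$B+pS\le(1+p/m)B$. Now use \eqref{eq:rate} and $\sum_{t>T}t^{-2}\le1/T$.
\end{proof}

Convexity was used only to ensure that a point with $g(x)=0$ is a minimizer.
The proof therefore covers the other two function classes of \cite{turan},
through the reductions given there.

\begin{corollary}\label{cor:classes}
Let $f$ be differentiable. Theorem~\ref{thm:main} and
Corollary~\ref{cor:sup} remain true if the hypotheses on $f$ are replaced by
either of the following.
\begin{enumerate}
\item On $\X$, $f$ is $\mu$-strongly convex and has a $\beta$-Lipschitz
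gradient, and its minimizer $x^\star$ is an interior point of $\X$. In this
case one takes $\cos\phi=\mu/\beta$.
\item The function $f$ satisfies \eqref{eq:acute} and is weakly
pseudo-convex: for some $K>0$ and all $x\in\X$,
\[
f(x)-f(x^\star(x))\le K\Bigl\langle\frac{g(x)}{\|g(x)\|},x-x^\star(x)\Bigr\rangle,
\]
where the right side is read as $0$ if $g(x)=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $g(x^\star)=0$, so
\[
\langle g(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2
\ge\frac{\mu}{\beta}\|g(x)\|\,\|x-x^\star\| .
\]
This gives \eqref{eq:acute} and shows that $x^\star$ is the only zero of $g$
in $\X$. In the second case, $g(x)=0$ forces $f(x)\le f(x^\star(x))$, so $x$
is a minimizer.
\end{proof}

\begin{remark}
If the minimizer is unique, \eqref{eq:as} says that $x_t$ converges to it.
Otherwise $x_t$ need not converge, and the closing sentence of the proof of
Theorem~2 in \cite{turan} should be read as convergence to the set of
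minimizers. For example, take $f\equiv0$, $\X=[0,1]$, $\phi=0$, and
independent $Y_t$ with $0<p<1/2$. Uncorrupted steps do not move the iterate,
while $\sum_t\gamma_tY_t=\infty$ a.s.\ by the strong law of large numbers. The
adversary can thus drive $x_t$ from one endpoint to the other infinitely
often.
\end{remark}

\section{CONCLUSIONS}\label{sec:conclusions}
Both parts of the robustness theorem of \cite{turan} follow from the one-step
inequality \eqref{eq:step} by summation. The sum up to time $T$ gives the
mean-square rate. The sum beyond time $T$ gives almost sure convergence,
together with a bound on the largest remaining error, and requires no
martingale theory.

\begin{thebibliography}{99}

\bibitem{turan}
B.~Turan, C.~A. Uribe, H.-T. Wai, and M.~Alizadeh, ``On robustness of the
normalized subgradient method with randomly corrupted subgradients,''
arXiv:2009.13725, 2020.

\bibitem{rs}
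H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}. Academic Press, 1971, pp.~233--257.

\bibitem{shor}
N.~Z. Shor, \emph{Minimization Methods for Non-Differentiable Functions}.
Springer, 1985.

\bibitem{range}
B.~Turan, C.~A. Uribe, H.-T. Wai, and M.~Alizadeh, ``Robust distributed
optimization with randomly corrupted gradients,'' arXiv:2106.14956, 2021.

\bibitem{lsb}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining
an $O(1/t)$ convergence rate for the projected stochastic subgradient
method,'' arXiv:1212.2002, 2012.

\bibitem{liu}
J.~Liu and Y.~Yuan, ``On almost sure convergence rates of stochastic gradient
methods,'' in \emph{Conference on Learning Theory}, 2022.

\bibitem{combettes}
P.~L. Combettes and J.~I. Madariaga, ``Almost supermartingale extensions of
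Olivier's theorem,'' arXiv:2607.02489, 2026.

\bibitem{alber}
Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient
method for nonsmooth convex optimization in a Hilbert space,''
\emph{Mathematical Programming}, vol.~81, pp.~23--35, 1998.

\bibitem{mairal}
J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale
optimization,'' in \emph{Advances in Neural Information Processing Systems},
2013.

\bibitem{orabona}
F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex
functions,'' blog post, parameterfree.com, 2020.

\bibitem{lyons}
R.~Lyons, ``Strong laws of large numbers for weakly correlated random
variables,'' \emph{Michigan Mathematical Journal}, vol.~35, pp.~353--359,
1988.

\bibitem{tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE
Transactions on Automatic Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{farkas}
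B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,''
\emph{American Mathematical Monthly}, vol.~123, 2016; arXiv:1411.1611.

\end{thebibliography}
\end{document}
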